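# Image Denoising on a Pixel Grid: A Nearly Locally Minimax Method and the Arithmetic of Smooth Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising methods for the jump regression model are compared by their error at the pixels, and different methods win on different images. We show that a single method is nearly optimal around every image of a large family. The intensities are piecewise Hölder, the edges lie in the zero sets of a bounded number of Hölder functions, and the noise is Gaussian with known variance bounded away from zero. Corners, junctions, cusps and fading edges are allowed, in any dimension. At each such image, the risk is at most a constant times $\log^2 n$ times the minimax risk over any fixed small neighborhood of that image, plus a nearly parametric term. The running time is polynomial, with a large exponent.

For $n\times n$ images at a fixed noise level, we also find the optimal rates in several cases, and they are arithmetic. For $C^4$ edges whose curvature has only simple zeros, the edges contribute $n^{-3/2}$ to the minimax mean squared error, up to logarithms. For two-valued images, the rate in a small and sufficiently smooth neighborhood of a polynomial edge of degree $m$ is $n^{-2+1/m}$. Near an analytic transcendental edge it is $n^{-2}$. These last two rates hold up to a factor $n^{\epsilon}$.

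## 1 Introduction

Medical diagnosis, industrial inspection and satellite monitoring all depend on removing noise from an image without damaging its edges. Jump regression analysis (Qiu, 2005) models the image as a surface that is smooth away from some jump location curves (JLCs) and is observed with noise on a regular grid. Steering kernels stretch the smoothing neighborhood along an edge (Takeda et al., 2007). Local clustering divides the neighborhood into two groups of pixels (Mukherjee and Qiu, 2015).

Basak and Mukherjee (2024) point out that no available method dominates over a large class of images. They combine edge-free elliptical neighborhoods with local clustering, prove pointwise consistency away from singular points, and compare methods by the root mean square error over the pixels. Two questions follow. How small can this error be for a given image? Can one method reach that level for all images at once?

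Existing theory does not answer them. For edges of Hölder smoothness $\alpha$ and $n^2$ randomly placed observations, the edges contribute $n^{-2\alpha/(\alpha+1)}$ to the minimax integrated squared error. On a regular grid this rate cannot be better than $n^{-1}$ (Korostelev and Tsybakov, 1993). Arias-Castro et al. (2012) work with the error at the pixels and obtain the rate $n^{-1}$ for Lipschitz edges. These are worst-case rates over large classes. The closest results for a particular edge are those of Hall and Raimondo (1998), who show that the accuracy of local linear edge estimates depends on arithmetic properties of the slope, and of Polzehl and Spokoiny (2003), whose pointwise bounds depend on the orientation of the edge.

The objective of this paper is to answer both questions for piecewise smooth images. Theorem 1 shows that a multi-resolution combination of clustering and smoothing is locally minimax, up to logarithms, at every image of the model. Its proof shows that the attainable risk is governed by a count of pixels lying very close to the JLCs. Theorems 2 and 3 evaluate this count in the plane.

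The estimator belongs to the family of wedgelets (Donoho, 1999), platelets (Willett and Nowak, 2003) and surflets (Chandrasekaran et al., 2009). Judging a method at each individual function follows Cai and Low (2015). What is new is the image-by-image guarantee and the resulting rates.

The pixel counts belong to the study of lattice points on curves (Jarník, 1926; Swinnerton-Dyer, 1974; Schmidt, 1985; Bombieri and Pila, 1989; Huxley, 2007). A recent preprint (arXiv:2612.42159) treats strictly convex $C^4$ and $C^3$ graphs. We need a count of this kind for points near a $C^4$ curve with inflections. We prove it in Lemma 4, and claim no priority for its exponent.

Section 2 describes the method and Section 3 states its properties. Section 4 compares it with small-window clustering and elliptical smoothing. Section 5 concludes. All proofs are in the Appendix.

## 2 Proposed Methodology

Let $n\ge2$ and $N=n^d$. The pixels are the points of $\{1/n,2/n,\dots,1\}^d$. We observe
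$$z(P)=f(P)+\varepsilon(P)$$
at every pixel $P$, where the $\varepsilon(P)$ are independent $N(0,\sigma^2)$ variables.

Write $|h|_2^2=\sum_P h(P)^2$. For an estimator $\tilde f$ and a class $\mathcal F$ of images, put
$$\mathrm{MSE}(\tilde f,f)=\frac{E|\tilde f-f|_2^2}{N},\qquad \mathrm{IRMSE}(\tilde f,f)=\frac{E|\tilde f-f|_2}{\sqrt N},$$
$$R(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathrm{IRMSE}(\tilde f,f)^2 .$$
Up to normalization, IRMSE is the quantity estimated in the numerical studies of Basak and Mukherjee (2024). We bound MSE from above and $R$ from below. Since $\mathrm{IRMSE}^2\le\mathrm{MSE}$, Theorems 1–3 apply to both criteria.

### 2.1 Local clustering and smoothing

Fix integers $K,L\ge1$. A dyadic cube is a product of $d$ intervals of the form $((i-1)2^{-j},i2^{-j}]$ with a common $j$.

Polynomials $p_1,\dots,p_K$ of degree at most $L$ divide the pixels of a dyadic cube $Q$ into clusters, according to the value of the vector $(1\{p_k(P)\ge0\})_{k\le K}$. In each cluster we fit a polynomial of degree at most $L$ by least squares. Let $\mathrm{RSS}(Q)$ be the smallest total residual sum of squares over all choices of $p_1,\dots,p_K$.

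As in ordinary local clustering, this minimizes the variability within groups. Here the groups are separated by curves in the image instead of by a threshold on the intensity.

### 2.2 Choice of the local resolution

A partition is *admissible* if it is obtained from $(0,1]^d$ by repeatedly splitting a cube of side greater than $1/n$ into its $2^d$ dyadic children. We choose an admissible partition $\mathcal P$ that minimizes
$$\sum_{Q\in\mathcal P}\big\{\mathrm{RSS}(Q)+\lambda\sigma^2\log n\big\}.\tag{1}$$
The estimator $\hat f$ consists of the corresponding fitted values.

### 2.3 Selection of procedure parameters

The constant $\lambda$ depends only on $d,K,L$ and is fixed in Lemma 1. The integers $K$ and $L$ only need to be large enough for the image. We take $\sigma$ as known. The method does not use the smoothness of the image, its jump sizes or the positions of its singular points.

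### 2.4 Computational efficiency

Let $J_0=\binom{L+d}{d}$. The sets $\{p\ge0\}$ cut out at most $(N+1)^{J_0}$ sets of pixels. They can be listed from the arrangement of $N$ hyperplanes in the coefficient space $\mathbb R^{J_0}$. Criterion (1) is then minimized in one pass up the dyadic tree, by comparing each cube with the best partitions of its children.

The number of arithmetic operations is polynomial in $N$ for fixed $d,K,L$. The exponent is large, so this is not yet a practical algorithm.

## 3 Statistical Properties

For $\alpha=r+\nu$, with $r\ge0$ an integer and $0<\nu\le1$, let $\|u\|_\alpha$ be the largest of the supremum norms of the derivatives of $u$ of order at most $r$ and the $\nu$-Hölder constants of those of order $r$.

### 3.1 Near-optimality at every image

A *scene* $S$ consists of edge functions $\phi_1,\dots,\phi_K$ and intensities $f_\omega$, $\omega\in\{0,1\}^K$, all defined on $[0,1]^d$. Its image is
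$$f_S(P)=f_{\omega(P)}(P),\qquad \omega(P)=(1\{\phi_k(P)\ge0\})_{k\le K}.$$

Fix a bound $B$. Each edge function is of one of two types:

- *flexible*, with $\|\phi_k\|_{\alpha_k}\le B$ for some $0<\alpha_k\le L+1$;
- *rigid*, meaning a polynomial of degree at most $L$.

The intensities are either all flexible, with $\|f_\omega\|_\beta\le B$ for some $0<\beta\le L+1$, or all rigid and bounded by $B$. We give the intensities the index $0$ and write $\alpha_0=\beta$.

Nothing is assumed about the gradients of the $\phi_k$, the way their zero sets meet, or the sizes of the jumps.

The neighborhood $\mathcal U_\rho(S)$ consists of the images obtained by replacing each $\phi_k$ with $\phi_k+u_k$ and every $f_\omega$ with $f_\omega+u_0$. Here $\|u_k\|_{\alpha_k}\le\rho$ for flexible indices and $u_k=0$ for rigid ones. Thus $R(\mathcal U_\rho(S))$ is the best worst-case risk of a statistician who is told the rigid parts exactly and the flexible parts up to $\rho$.

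**Theorem 1.** *Let $\rho,\sigma_0>0$. There is a constant $C$, depending only on $d,K,L,B,\rho,\sigma_0$ and the exponents $\alpha_k$, such that for every scene $S$, every $n\ge2$ and every $\sigma\ge\sigma_0$,*
$$\mathrm{MSE}(\hat f,f_S)\le C(\log n)^2\,R(\mathcal U_\rho(S))+\frac{C\sigma^2\log n}{N}.$$

**Remark.** Applying the theorem at each point of $\mathcal U_\rho(S)$, with $B+\rho$ in place of $B$, gives
$$R(\mathcal U_\rho(S))\le\sup_{f\in\mathcal U_\rho(S)}\mathrm{MSE}(\hat f,f)\le C(\log n)^2R(\mathcal U_{2\rho}(S))+\frac{C\sigma^2\log n}{N}.$$
This holds under arbitrarily heavy noise and for three-dimensional images. It does not require the order of $R$ to be known.

### 3.2 The minimax rate for curved edges

Let $d=2$, $4\le\alpha\le L+1$ and $B\ge4$. Call an edge function *curved* if it equals $g(x)-y$ or $g(y)-x$, where
$$\|g\|_\alpha\le B,\qquad |g''(x)|\ge\kappa(x)/B,\qquad \kappa(x)=\min\{1,\operatorname{dist}(x,Z)\},\tag{2}$$
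for a set $Z$ of at most $B$ points. If $Z$ is empty, $\kappa\equiv1$. Ordinary inflection points are therefore allowed.

Let $\mathcal C$ be the class of images whose edge functions are each curved or rigid and whose intensities satisfy $\|f_\omega\|_\beta\le B$. Let $\mathcal C_0$ be the corresponding class with rigid intensities.

**Theorem 2.** *(a) For all $n\ge2$ and $\sigma>0$,*
$$\sup_{f\in\mathcal C}\mathrm{MSE}(\hat f,f)\le C\left\{\frac{\log^2n}{n^{3/2}}+\frac{\sigma^2\log n}{n^{2-2/\alpha}}+\Big(\frac{\sigma^2\log n}{n^2}\Big)^{\beta/(\beta+1)}\right\}.$$
*On $\mathcal C_0$ the same bound holds without the last term.*

*(b) For large $n$ and all $\sigma\ge\sigma_0>0$, both $R(\mathcal C)$ and $R(\mathcal C_0)$ are at least $c\,n^{-3/2}$. For fixed $\sigma$ and large $n$, also $R(\mathcal C)\ge c\,n^{-2\beta/(\beta+1)}$.*

**Remark.** For fixed $\sigma$, the minimax rate on $\mathcal C$ is
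$$n^{-3/2}+n^{-2\beta/(\beta+1)}$$
up to a factor $\log^2n$. The edge term is smaller than the classical grid rate $n^{-1}$ and larger than the random-design rate. Smoothness beyond four derivatives does not reduce it.

Extra smoothness does protect against noise. On $\mathcal C_0$ the rate remains $n^{-3/2}$, up to logarithms, for all $\sigma_0\le\sigma\le\sigma_0n^{1/4-1/\alpha}$.

### 3.3 Dependence of the local rate on the edge

Let $d=2$ and let $g_0:[0,1]\to(0,1)$ be infinitely differentiable. Let $m(g_0)$ be the least degree of a nonzero polynomial $F$ such that $F(x,g_0(x))$ vanishes to infinite order at some point of $[0,1]$. If there is no such $F$, put $m(g_0)=\infty$. This is the case when $g_0$ is analytic on $[0,1]$ and not algebraic.

Let $\mathcal V_{\alpha,\rho}$ be the class of images $1\{y\le g(x)\}$ with $\|g-g_0\|_\alpha\le\rho$.

**Theorem 3.** *Fix $\sigma>0$.*

*(a) For every $\epsilon>0$ there are $\alpha_*$ and $\rho_*>0$ such that, if $\alpha\ge\alpha_*$, $\rho\le\rho_*$ and $L+1\ge\alpha_*$, then*
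$$\sup_{f\in\mathcal V_{\alpha,\rho}}\mathrm{MSE}(\hat f,f)\le C\,n^{-2+1/m(g_0)+\epsilon}.$$

*(b) If $g_0$ is a polynomial of degree $m\ge1$, then $m(g_0)=m$. For all $\alpha,\rho>0$ and all large $n$,*
$$R(\mathcal V_{\alpha,\rho})\ge c\,n^{-2+1/m}.$$

**Remark.** Equally smooth edges can therefore have different local rates. Up to $n^\epsilon$, the rate is $n^{-1}$ near a line, $n^{-3/2}$ near a parabola, $n^{-5/3}$ near a cubic, and $n^{-2}$ near a sine curve.

## 4 Comparison with Competing Methods

Our comparison is theoretical. It concerns the two ingredients used by Basak and Mukherjee (2024): small windows near the edges, and centered edge-free neighborhoods elsewhere.

**Proposition 1.** *Let $d=2$, fix $\sigma>0$, and let $n$ be large.*

*(a) Suppose that $\tilde f(P)$ depends only on observations within $r\ge1$ pixels of $P$. Then $\mathrm{MSE}(\tilde f,f)\ge c/(nr)$ for some two-valued image $f$ with a parabolic edge. The pixels within one pixel of the edge already contribute this much.*

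*(b) Let $n$ be even, and let $f$ be the indicator of the closed disc of radius $1/4$ centered at $(1/2,1/2)$. Suppose that $\tilde f(P)$ is a linear combination, with nonrandom weights summing to one, of the observations in a set that is symmetric about $P$ and lies on the same side of the JLC as $P$. Then $\mathrm{MSE}(\tilde f,f)\ge c\,n^{-4/3}$.*

Clustering in windows of radius $O(\log n)$ pixels thus has worst-case risk at least of order $1/(n\log n)$. Smoothing over edge-free ellipses has worst-case risk at least of order $n^{-4/3}$, even when the ellipses are chosen from the true edge.

Both bounds exceed the minimax rate on $\mathcal C_0$ by a power of $n$. The images in Proposition 1 are rigid when $L\ge2$, so on them Lemma 1 gives $\mathrm{MSE}(\hat f,f)=O(n^{-2}\log n)$.

## 5 Concluding Remarks

One combination of local clustering and smoothing is nearly locally minimax throughout the model of Section 3.1, singular points included. The error it attains depends on how many pixels lie very close to the edges.

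Several questions remain. We have not removed the logarithms, treated $\sigma\to0$, or given a fast implementation. Theorem 1 applies to curved edges with $2<\alpha<4$ and to surfaces in three dimensions, but we have not found the rates there.

This last question is arithmetic. The proof of Theorem 3(b) shows that a curve through $J$ pixels, in the interior of a class, forces $R\ge cJ/n^2$. A rate $n^{-3/2+o(1)}$ for $\alpha=3$ would therefore give the exponent $1/2$, conjectured by Schmidt (1985), for lattice points on $C^3$ curves of nonzero curvature.

## References

Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.* 5, 944–992.

Balog, A. and Bárány, I. (1991). On the convex hull of the integer points in a disc. *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.* 6, 39–44.

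Basak, S. and Mukherjee, P. S. (2024). An efficient image denoising method integrating multi-resolution local clustering and adaptive smoothing. arXiv:2407.20210.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3, 203–268.

Bloom, T. F. and Lichtman, J. D. (2023). The Bombieri–Pila determinant method. arXiv:2312.12890.

Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Math. J.* 59, 337–357.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* 25, 423–456.

Chandrasekaran, V., Wakin, M. B., Baron, D. and Baraniuk, R. G. (2009). Representation and compression of multidimensional piecewise functions using surflets. *IEEE Trans. Inform. Theory* 55, 374–400.

Cilleruelo, J. and Córdoba, A. (1992). Trigonometric polynomials and lattice points. *Proc. Amer. Math. Soc.* 115, 899–905.

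Donoho, D. L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.* 27, 859–897.

Hall, P. and Raimondo, M. (1998). On global performance of approximations to smooth curves using gridded data. *Ann. Statist.* 26, 2206–2217.

Huxley, M. N. (2007). The integer points in a plane curve. *Funct. Approx. Comment. Math.* 37, 213–231.

Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* 24, 500–518.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

*Lattice points on strictly convex $C^4$ graphs* (2027). Preprint, arXiv:2612.42159.

Mukherjee, P. S. and Qiu, P. (2015). Image denoising by a local clustering framework. *J. Comput. Graph. Statist.* 24, 254–273.

Polzehl, J. and Spokoiny, V. (2003). Image denoising: pointwise adaptive approach. *Ann. Statist.* 31, 30–57.

Qiu, P. (2005). *Image Processing and Jump Regression Analysis*. Wiley.

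Schmidt, W. M. (1985). Integer points on curves and surfaces. *Monatsh. Math.* 99, 45–72.

Swinnerton-Dyer, H. P. F. (1974). The number of lattice points on a convex curve. *J. Number Theory* 6, 128–135.

Takeda, H., Farsiu, S. and Milanfar, P. (2007). Kernel regression for image processing and reconstruction. *IEEE Trans. Image Process.* 16, 349–366.

Willett, R. M. and Nowak, R. D. (2003). Platelets: a multiscale approach for recovering edges and surfaces in photon-limited medical imaging. *IEEE Trans. Med. Imaging* 22, 332–350.

## A Appendix

Constants $c,C$ may change from line to line and never depend on $n$. A *fit of size $k$* is a function on the pixels obtained from an admissible partition into $k$ cubes, a clustering of each cube as in Section 2.1, and a polynomial of degree at most $L$ on each cluster.

The first two lemmas are standard. Lemma 1 is a model selection bound of the type in Birgé and Massart (2001), and Lemma 2 is a form of Assouad's lemma.

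**Lemma 1.** *If $\lambda=\lambda(d,K,L)$ is large enough, then for every $f$ and every nonrandom fit $h$ of size $k$,*
$$E|\hat f-f|_2^2\le3|h-f|_2^2+2\lambda\sigma^2k\log n.$$

*Proof.* Put $\Lambda=\lambda\sigma^2\log n$. There are at most $4^l$ admissible partitions into $l$ cubes. Hence the fits of size $l$ form a union of at most $\{4(N+1)^{J_0K}\}^l$ linear spaces $V$, each of dimension at most $2^KJ_0l$.

Write $l_V$ for the size attached to $V$, and $\Pi_V$ for the projection onto $V+\mathbb Rh$. If $\hat V$ is the selected space, then
$$|\hat f-f|_2^2+\Lambda l_{\hat V}\le|h-f|_2^2+\Lambda k+2\langle\varepsilon,\hat f-h\rangle,$$
$$2\langle\varepsilon,\hat f-h\rangle\le4|\Pi_{\hat V}\varepsilon|_2^2+\tfrac12|\hat f-f|_2^2+\tfrac12|h-f|_2^2.$$
It remains to show that $W=\max_V(4|\Pi_V\varepsilon|_2^2-\Lambda l_V)$ has $EW\le0$. By Jensen's inequality,
$$\exp\Big(\frac{EW}{16\sigma^2}\Big)\le\sum_V2^{(\dim V+1)/2}\,n^{-\lambda l_V/16},$$
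and the sum is at most $1$ for large $\lambda$. ∎

**Lemma 2.** *Let $\Delta_1,\dots,\Delta_J$ be supported on disjoint sets of pixels, with $a\le|\Delta_i|_2^2\le b\sigma^2$. Suppose that, for every $\theta\in\{0,1\}^J$, the class $\mathcal F$ contains an image with pixel values $f+\sum\theta_i\Delta_i$. Then*
$$R(\mathcal F)\ge\frac{aJ}{4N}\,\Phi(-\sqrt b/2)^2,$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* Draw $\theta$ uniformly. Given an estimator, decode $\theta_i$ by choosing the nearer of the two candidates on the support of $\Delta_i$. If $T$ coordinates are decoded wrongly, the Euclidean error is at least $\sqrt{aT}/2\ge\sqrt a\,T/(2\sqrt J)$. Every test of $\theta_i$ errs with probability at least $\Phi(-\sqrt b/2)$. Take expectations and square. ∎

### Proof of Theorem 1

Fix $C_0\ge1$ such that, on any cube of side $\delta$, each flexible function of index $k$ is within $C_0\delta^{\alpha_k}$ of its Taylor polynomial at the center. This polynomial has degree at most $L$. Put $\eta_k=C_0\delta^{\alpha_k}$ for flexible indices and $\eta_k=0$ for rigid ones.

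Write $f=f_S$. For $v\in\mathbb R^{K+1}$, let $f^v$ be the image produced by the constant perturbations $u_k\equiv v_k$. Call a dyadic cube $Q$ of side $\delta$ *sensitive* if
$$\sum_{P\in Q}\{f^v(P)-f(P)\}^2>\sigma^2\quad\text{for some }v\text{ with }|v_k|\le\eta_k,\ 0\le k\le K.\tag{3}$$
Let $H_j$ be the number of sensitive cubes of side $2^{-j}$. These numbers control the risk from both sides.

**Lemma 3.** *Under the assumptions of Theorem 1:*

*(a) $\mathrm{MSE}(\hat f,f)\le C\,\dfrac{\sigma^2\log n}{N}\Big(1+\sum_{2^j<n}H_j\Big)$.*

*(b) There is a constant $M$ such that $R(\mathcal U_\rho(S))\ge c\,\sigma^2H_j/N$ whenever $2^j\ge M$.*

*Proof of (a).* Starting from $(0,1]^d$, split every sensitive cube of side greater than $1/n$. The resulting partition has at most $1+2^d\sum_{2^j<n}H_j$ cubes. A cube of side at most $1/n$ contains at most one pixel and can be fitted exactly.

Let $Q$ be any other cube of the partition, so that $Q$ is not sensitive. On $Q$, replace all flexible functions by their Taylor polynomials. Let $\omega'(P)$ be the resulting sign vector and $h$ the resulting image.

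Since (3) fails for $v=(\eta_0,0,\dots,0)$,
$$\sum_{P\in Q}\{h(P)-f_{\omega'(P)}(P)\}^2\le\sum_{P\in Q}\eta_0^2\le\sigma^2.$$

If $\omega'_k(P)=1$, then $\phi_k(P)+\eta_k\ge0$. If $\omega'_k(P)=0$, then $\phi_k(P)-\eta_k<0$. Hence $f_{\omega'(P)}(P)=f^v(P)$ for one of the at most $2^K$ vectors $v=(0,\pm\eta_1,\dots,\pm\eta_K)$. Since (3) fails for each of them,
$$\sum_{P\in Q}\{f_{\omega'(P)}(P)-f(P)\}^2\le2^K\sigma^2.$$

The squared error of $h$ on $Q$ is therefore at most $2(1+2^K)\sigma^2$. Lemma 1 gives (a).

*Proof of (b).* Let $\delta=2^{-j}\le1/M$, where $M$ is an integer chosen below. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. For a cube $Q$ with center $P_Q$, put
$$\chi_Q(P)=\psi\big((P-P_Q)/(M\delta)\big).$$

Group the sensitive cubes by their grid indices modulo $2M$. One group $\mathcal Q$ has at least $H_j/(2M)^d$ members, and the functions $\chi_Q$, $Q\in\mathcal Q$, have disjoint supports.

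For $Q\in\mathcal Q$, let $v^Q$ satisfy (3). For any numbers $t_Q\in[0,1]$ and any flexible index $k$,
$$\Big\|\sum_{Q\in\mathcal Q}t_Qv_k^Q\chi_Q\Big\|_{\alpha_k}\le C\eta_k(M\delta)^{-\alpha_k}=CC_0M^{-\alpha_k}.\tag{4}$$
Choose $M$ so that the right side is at most $\rho/2$ for all such $k$.

We now adjust each perturbation so that it is large but still hard to detect. Fix $Q\in\mathcal Q$. Let $e(t)$ be the sum over all pixels of the squared change in the image caused by $u=t\,v^Q\chi_Q$. Then $e(0)=0$ and $e(1)>\sigma^2$. By bisection there are $t'<t''$, as close together as we wish, with $e(t')\le\sigma^2<e(t'')$.

Many pixels may change sides between $t'$ and $t''$, so we move them one at a time. For each pixel $P$, let $b_P$ be a smooth function equal to $1$ at $P$ and to $0$ at all other pixels. For a set $A$ of pixels, put
$$u^{Q,A}=v^Q\chi_Q\Big\{t'+(t''-t')\sum_{P\in A}b_P\Big\}.$$
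Since $n$ is fixed, we may take $t''-t'$ so small that the term containing it has norm at most $\rho/(2\,\#\mathcal Q)$, for every $A$ and every flexible index.

The perturbed image agrees with that for $t''$ on $A$, and with that for $t'$ at the other pixels. Enlarge $A$ one pixel at a time, from the empty set to the set of all pixels. The total squared change goes from $e(t')$ to $e(t'')$, and each step increases it by at most $(2B+\rho)^2$. Thus, for some $A$, the change $\Delta_Q$ in the image satisfies
$$\sigma^2<|\Delta_Q|_2^2\le\sigma^2+(2B+\rho)^2\le C\sigma^2.$$
The last inequality uses $\sigma\ge\sigma_0$.

By (4), the sum of these perturbations over any subset of $\mathcal Q$ has norm at most $\rho$ in each flexible index. It vanishes in each rigid index. The supports are disjoint, so the image changes by the sum of the corresponding $\Delta_Q$. Lemma 2 gives (b). ∎

The levels with $2^j<M$ contain a bounded number of cubes in total. There are $O(\log n)$ other levels with $2^j<n$, and each has $H_j\le CN\,R(\mathcal U_\rho(S))/\sigma^2$ by Lemma 3(b). Substituting in Lemma 3(a) proves Theorem 1. ∎

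### Proof of Theorem 2

The next lemma uses a determinant argument in the manner of Bombieri and Pila (1989). For circles, the scarcity of lattice points on arcs of length about $\sqrt n$ goes back to Cilleruelo and Córdoba (1992).

**Lemma 4.** *If $g$ satisfies (2) with $\alpha\ge4$, then at most $C\sqrt n\log^2n$ pixels $(x,y)$ satisfy $|y-g(x)|\le(\kappa(x)/n)^2$.*

*Proof. Step 1: localization.* Only $O(1)$ of these pixels have $\kappa(x)<1/n$. Group the others by $D\le\kappa(x)<2D$, where $D$ is a power of $2$ in $(1/(2n),1]$. Put $\delta=c_1\sqrt{D/n}$, with a small constant $c_1\le1/2$, so that $\delta\le D$.

The abscissae of a group are covered by $O(D/\delta)$ intervals of length $\delta$. The values $y-g(x)$ are covered by $O(c_1^{-4})$ intervals of length $\delta^4$. Since $\sum_DD/\delta=O(\sqrt n)$, it suffices to show that the set $X$ of pixels belonging to one interval of each kind has $O(\log^2n)$ members.

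*Step 2: coordinates.* Let $(x_0,y_0)\in X$. Put $u=x-x_0$ and $t=y-y_0-g'(x_0)u$. On $X$, Taylor's formula gives
$$t=au^2+bu^3+e,\qquad |u|\le\delta,\quad |e|\le C\delta^4,$$
where $cD\le|a|\le C$ and $|b|\le C$. The constants in this step do not depend on $c_1$. Since $\delta\le D$, we have $|t|\le V:=C|a|\delta^2$ on $X$.

Define the affine function $s=u+bt/(2a^2)$. On $X$,
$$s^2-\frac ta=-\frac ea+\frac{b^2u^4+bue}{a^2}+\frac{b^2t^2}{4a^4}.$$
Hence $|s^2-t/a|\le U^2$, where $U=C\delta^2/|a|$. Also $|s|\le C\delta$.

Because $u=s-bt/(2a^2)$, each of the integer coordinates $nx$ and $ny$ has the form $ps+qt+\text{constant}$, with
$$|p|U+|q|V\le Cn(U+V/a^2)\le Cn\delta^2/D=Cc_1^2.$$
Fix $c_1$ so that this is at most $1/2$.

*Step 3: lowering the degree.* Consider a monomial of degree $j$ in $nx$ and $ny$. Up to terms of lower degree, it equals $\sum_i\gamma_is^it^{j-i}$, where $\sum_i|\gamma_i|U^iV^{j-i}\le2^{-j}$. Replace $s^i$ by
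$$(s^2-t/a)^{\lfloor i/2\rfloor}\,s^{\,i-2\lfloor i/2\rfloor}.$$
This again changes only terms of degree less than $j$. Since $\delta\ge c/n$, we have $|s|\le CnU$ on $X$. So on $X$ the monomial differs from a polynomial of degree less than $j$ by at most $Cn2^{-j}$.

*Step 4: the determinant.* Let $\mu=\#X$. Go through the monomials in $nx,ny$ in order of degree. Keep one if its restriction to $X$ is not in the span of those already kept. This yields $\mu$ monomials, of degrees $j_1\le\dots\le j_\mu$, whose values on $X$ form a nonsingular integer matrix.

On $X$, every polynomial of degree less than $j_l$ is a combination of earlier columns. Column operations and Hadamard's inequality therefore give
$$1\le|\det|\le\prod_{l=1}^{\mu}\big(C\sqrt\mu\,n\,2^{-j_l}\big).$$
There are $(j+1)(j+2)/2$ monomials of degree at most $j$, so $j_l\ge\sqrt{2l}-2$. Taking logarithms and using $\mu\le n^2$ gives $\mu^{3/2}\le C\mu\log n$. Hence $\mu\le C\log^2n$. ∎

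*Proof of Theorem 2(a).* Put $\delta_0=(\sigma^2n^{-2}\log n)^{1/(2\beta+2)}$ for $\mathcal C$, and $\delta_0=1$ for $\mathcal C_0$. We describe the construction for edge functions $g(x)-y$; the others are symmetric.

Starting from the unit square, split a square of side $\delta>1/n$ if either of the following holds:

1. $\delta>\delta_0$.
2. The square meets a curved edge and contains a point at which $C_0\delta^\alpha>(\kappa(x)/n)^2$, where $\kappa$ belongs to that edge.

The first rule splits $O(\delta_0^{-2})$ squares. A graph of bounded slope meets $O(1)$ squares above each dyadic interval, and the second rule requires $\kappa(x)\le Cn\delta^{\alpha/2}$ somewhere in that interval. So the second rule splits at most
$$C\min\{\delta^{-1},\,1+n\delta^{\alpha/2-1}\}$$
squares of side $\delta$. The sum over dyadic $\delta>1/n$ is $O(n^{2/\alpha})$. The partition therefore has size $O(\delta_0^{-2}+n^{2/\alpha})$.

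Fit squares of side at most $1/n$ exactly. On any other square, keep the rigid functions. Replace a curved edge function by the constant $\pm1$ of the same sign if its graph misses the square, and by its Taylor polynomial otherwise. Replace flexible intensities by their Taylor polynomials. Call the resulting fit $h$.

A pixel that receives a wrong sign satisfies $|y-g(x)|\le C_0\delta^\alpha\le(\kappa(x)/n)^2$ for some curved edge. By Lemma 4 there are $O(\sqrt n\log^2n)$ such pixels, and each has bounded error. At every other pixel the error is at most $C_0\delta_0^\beta$ for $\mathcal C$, and zero for $\mathcal C_0$. Lemma 1 gives the stated bounds.

*Proof of Theorem 2(b).* Both classes contain $\mathcal V_{\alpha,1/4}$ for $g_0(x)=(1+x^2)/4$. The proof of Theorem 3(b) below uses only Lemma 2 and is uniform in $\sigma\ge\sigma_0$. With $m=2$ it gives the bound $cn^{-3/2}$.

For the second bound, take a scene with rigid edge functions and flexible intensities equal to zero. Its neighborhood $\mathcal U_1$ lies in $\mathcal C$. Let $\delta$ be dyadic and comparable to a large constant multiple of $n^{-1/(\beta+1)}$. Taking $v=(\eta_0,0,\dots,0)$ in (3) shows that all $\delta^{-2}$ squares of side $\delta$ are sensitive. Lemma 3(b) then gives $R(\mathcal C)\ge c\,n^{-2\beta/(\beta+1)}$. ∎

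### Proof of Theorem 3

We use the following result of Bombieri and Pila (1989); see also Theorem 1 of Bloom and Lichtman (2023). An irreducible polynomial in $\mathbb R[x,y]$ of degree $l\ge2$ has at most $C(l,\epsilon)\,n^{1/l+\epsilon}$ zeros in $\{1,\dots,n\}^2$, whatever its coefficients. For $l=1$ this bound is trivial.

*Proof of (a).* Write $m=m(g_0)$, let $0<\epsilon<1$, and take $n$ large. Choose an integer $q$ so large that $J=(q+1)(q+2)/2$ satisfies $\epsilon(J-1)/2>q$.

Let $\mathcal A$ be the compact set of polynomials of degree at most $\min(q,m-1)$ whose coefficient vector has norm one. By the definition of $m$ and compactness of $\mathcal A\times[0,1]$, there are $p$ and $c_2>0$ such that
$$\max_{0\le i\le p}\Big|\frac{d^i}{dx^i}F(x,g_0(x))\Big|\ge2c_2\qquad(F\in\mathcal A,\ x\in[0,1]).\tag{5}$$

Put $A=\max(J,p+1)$ and $\alpha_*=\lceil A/\epsilon\rceil$. Choose $\rho_*\le1$ so small that (5) holds with $g$ and $c_2$ in place of $g_0$ and $2c_2$ whenever $\|g-g_0\|_{\alpha_*}\le\rho_*$. Every edge in $\mathcal V_{\alpha,\rho}$ satisfies this condition.

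Let $X$ be the set of pixels with $|y-g(x)|\le n^{-A}$. We claim that
$$\#X\le Cn^{1/m+2\epsilon}.\tag{6}$$

Consider $J$ points of $X$ above an interval $[x_0,x_0+\delta]$, where $\delta=n^{-\epsilon}$. Form the matrix whose columns are the values at these points of the $J$ monomials in $x,y$ of degree at most $q$. Since $n^{-A}\le\delta^J$, each column is a combination, with bounded coefficients, of the vectors $((x-x_0)^i)$ for $0\le i<J$, plus an error $O(\delta^J)$.

Expand the determinant by multilinearity. Terms that repeat one of these vectors vanish, so the determinant is $O(\delta^{J(J-1)/2})$. It is also an integer multiple of $n^{-qJ}$. By the choice of $q$, it is zero.

All points of $X$ above the interval therefore lie on one algebraic curve of degree at most $q$. Hence $X$ is covered by $O(n^\epsilon)$ irreducible curves of degree at most $q$. Each curve of degree at least $m$ contains $O(n^{1/m+\epsilon})$ pixels.

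Each remaining curve is the zero set of some $F\in\mathcal A$. Put $G(x)=F(x,g(x))$. The derivatives of $G$ up to order $p$ are uniformly Lipschitz. So $[0,1]$ splits into $O(1)$ intervals, on each of which $|G^{(i)}|\ge c_2/2$ for a single $i\le p$.

At points of $X$ on the curve, $|G(x)|\le Cn^{-A}$. Suppose that such an interval contained $i+1$ distinct abscissae of these points. They are at least $1/n$ apart, so the $i$-th divided difference of $G$ at them would be $O(n^{i-A})=o(1)$. But it equals $G^{(i)}(\xi)/i!$ for some $\xi$ in the interval, a contradiction. Each of these curves thus contains $O(1)$ points of $X$, which proves (6).

Now split the squares of side $\delta>1/n$ that meet the graph of $g$, until $C_0\delta^{\alpha_*}\le n^{-A}$. This gives $O(n^{A/\alpha_*})=O(n^\epsilon)$ squares. The fit constructed as in Theorem 2(a) agrees with $f$ outside $X$, and has error at most $1$ on $X$. Lemma 1 and (6) give $\mathrm{MSE}\le Cn^{-2+1/m+2\epsilon}$. Replace $\epsilon$ by $\epsilon/2$.

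*Proof of (b).* If the polynomial $F(x,g_0(x))$ vanishes to infinite order, it is zero. Then $y-g_0(x)$ divides $F$. Hence $m(g_0)=m$.

Let $s=\lceil Tn^{1-1/m}\rceil$, where $T\ge1$ is a large constant. Write $ng_0(st/n)=\sum_{r=0}^ma_rt^r$, and define
$$g(x)=\frac1n\sum_{r=0}^m\lfloor a_r\rfloor\Big(\frac{nx}s\Big)^r.$$
The coefficients of $x^r$ in $g$ and $g_0$ differ by at most $n^{r-1}/s^r\le\max(1/n,1/T)$. For large $T$ and $n$, it follows that $\|g-g_0\|_\alpha\le\rho/2$ and that $g$ takes values in $(0,1)$.

The graph of $g$ passes through a pixel at each abscissa $st/n$, for $t=1,\dots,\lfloor n/s\rfloor$. There are at least $cn^{1/m}$ such pixels. Subtracting from $g$ an arbitrarily small smooth bump, supported within $1/(2n)$ of one of these abscissae, changes the image at that pixel only. Any subset of these changes can be made within $\mathcal V_{\alpha,\rho}$. Lemma 2, with $a=1$ and $b=\sigma^{-2}$, completes the proof. ∎

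### Proof of Proposition 1

*(a)* Let $\xi$ and $\zeta$ be independent and uniform on $[-1/2,1/2]$ and $[0,2]$. Consider the image $1\{y\le g(x)\}$ with
$$g(x)=\tfrac12+\tfrac14\big(x-\tfrac12\big)^2+\xi\big(x-\tfrac12\big)+\zeta/n.$$

Put $W_i=ng(i/n)$. Given $\zeta\ge1$, the fractional part $\{W_i\}$ is uniform and independent of $\xi$. For $i'\ne i$, the difference $W_{i'}-W_i$ is a constant plus $(i'-i)\xi$, which is uniform modulo one. So the fractional parts are pairwise independent given $\zeta\ge1$.

Let $p=1/(4r)$. Let $E_i$ be the event that $\zeta\ge1$, that $\{W_i\}<p$, and that $\{W_{i'}\}\ge p$ whenever $0<|i'-i|\le r$. Its probability is at least $(p-2rp^2)/2=p/4$.

On $E_i$, lowering $\zeta$ by $p$ changes the pixel $(i/n,\lfloor W_i\rfloor/n)$ from $1$ to $0$, and changes no other pixel in its window. The mean squared errors at this pixel under the two images therefore add up to at least $\tfrac12\Phi(-1/(2\sigma))$. In both images the pixel is within one pixel of the edge.

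The shift preserves Lebesgue measure and keeps $\zeta$ in $[0,2]$. Averaged over $(\xi,\zeta)$, the pixels of column $i$ next to the edge thus contribute at least $c/r$. Sum over the $n$ columns and divide by $n^2$.

*(b)* Let $P$ be a vertex of the convex hull of the pixels in the disc. If the set used at $P$ contains a pixel $P+v$, then it contains $P-v$, and both are pixels of the disc. Since $P$ is a vertex, $v=0$. Hence $\tilde f(P)=z(P)$, which has mean squared error $\sigma^2$.

Balog and Bárány (1991) prove that the convex hull of the integer points in a disc of large radius $r$, centered at the origin, has at least $cr^{2/3}$ vertices. Taking $r=n/4$ gives $\mathrm{MSE}\ge c\,\sigma^2n^{-4/3}$. ∎
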